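# Decorrelated HSIC: Optimal Model-Free Selection of Gaussian Features with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear feature selection seeks the features on which the conditional law of an output depends. Methods based on the Hilbert–Schmidt independence criterion (HSIC) need no model for the output, but for correlated features their guarantees typically concern a surrogate parameter or a superset of the relevant features. In this paper, we determine the cost of unknown correlations among $d$ centered Gaussian features with bounded variances and smallest covariance eigenvalue bounded below. The output follows no model. Each of the at most $k$ relevant features must take part in an effect of order at most $r$ whose HSIC, after whitening and for a sufficiently smooth kernel, is at least $\delta$. For main effects ($r=1$), we give a polynomial-time algorithm that recovers the relevant set exactly from $O(\delta^{-1}\log d)$ samples, which is optimal even for independent features. For every fixed $r\ge2$, the minimax sample size is unchanged, while our polynomial-time algorithm uses $O((\delta^{-1}+k\delta^{-1/2})\log d)$ samples. When $d\ge k^4$, we prove that tests of logarithmic degree need the extra term, although it disappears if the covariance is known. Neither the covariance nor its inverse is assumed sparse.

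## 1 Introduction

Feature selection asks which of $d$ features carry the information about an output $Y$, usually from $n\ll d$ observations. For linear models, the answer is well understood. Non-convex and multi-stage versions of the Lasso recover the support without an irrepresentability condition (Zhang, 2013; Loh and Wainwright, 2017), and the optimal sample size under dependence is known (Wainwright, 2009; Gao and Aragam, 2025).

One route to nonlinear data is a larger model, such as an additive model (Ravikumar *et al.*, 2009; Wahl, 2014) or a single-index model (Neykov *et al.*, 2016). Sliced inverse regression avoids specifying a link (Yu *et al.*, 2016), but it detects only first-moment dependence. Fully nonparametric selection has been analyzed when the design density is known (Comminges and Dalalyan, 2012). Model-X knockoffs also start from a known design law (Candès *et al.*, 2018).

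Another route uses measures of dependence. Screening retains the marginally associated features, including the redundant ones (Balasubramanian *et al.*, 2013). The guarantees for forward selection with conditional dependence measures give a sufficient set (Azadkia and Chatterjee, 2021; Huang *et al.*, 2022). Maximizing the joint HSIC can miss relevant features (Liu and Ruan, 2024).

Minimum redundancy maximum relevance (Peng *et al.*, 2005) and the HSIC Lasso (Yamada *et al.*, 2014) were designed to remove redundancy. Poignard and Yamada (2020) proved an oracle property for sparse HSIC regression, which Naylor *et al.* (2025) extended to growing dimension. These theorems recover the support of a pseudo-true coefficient, which can differ from the relevant set (Section 5). The motivating question therefore remains: without a model for $Y$ and without knowledge of the correlations, how many samples does it take to find exactly the relevant features?

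In this paper, we answer this question for Gaussian features whose covariance $\Sigma$ has a bounded diagonal and a bounded inverse. More specifically, we propose decorrelated HSIC selection, which removes redundancy before the kernel is applied. Suppose that at most $k$ features are relevant and that each belongs to an effect of order at most $r$ and of size at least $\delta$, measured with a smooth kernel as in Section 2. This forces the number of relevant features to be $O(1/\delta)$. Table 1 summarizes the results.

**Table 1:** *Sample sizes for exact recovery, up to constants. The lower bound for the term $k\delta^{-1/2}$ concerns low-degree tests and assumes $d\ge k^4$.*

| | $\Sigma$ known | $\Sigma$ unknown | $\Sigma$ unknown, polynomial time |
|---|---|---|---|
| $r=1$ | $\delta^{-1}\log d$ | $\delta^{-1}\log d$ | $\delta^{-1}\log d$ |
| fixed $r\ge2$ | $\delta^{-1}\log d$ | $\delta^{-1}\log d$ | $(\delta^{-1}+k\delta^{-1/2})\log d$ |

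The first contribution is the polynomial-time result for main effects. It allows arbitrary interactions to be present as a nuisance, and it applies when $\Sigma^{-1}$ is too dense to be estimated. The second contribution is the minimax sample size at every fixed order. The third is a low-degree barrier that starts at order two and is caused only by ignorance of $\Sigma$. When $\delta\asymp1/k$, it raises the sample size from $k\log d$ to $k^{3/2}\log d$.

Our construction is closest in spirit to the debiased Lasso of Javanmard and Montanari (2014), from which we take the entrywise decorrelation constraint and the first-order correction. We differ in two respects. First, we apply nonlinear functions to the decorrelated features, so orthogonality in the sample must act as a substitute for independence. We obtain this by conditioning on the sample covariance, an idea used for knockoffs by Huang and Janson (2020), and then applying a Brascamp–Lieb inequality. Second, debiasing leaves an error of order $k\log d/n$, which cannot in general be avoided for a single coefficient (Cai and Guo, 2017). For main effects, we remove this error with a semidefinite constraint and an iteration that halves the number of selection errors in each round.

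## 2 Preliminaries

We first state the problem and define the effect sizes.

### 2.1 Problem formulation

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^d$, $d\ge2$, and $Y$ takes values in a Polish space.

**Assumption 1.** *$X\sim\mathcal N(0,\Sigma)$, where $\max_j\Sigma_{jj}\le\kappa$ and $\Sigma\succeq\kappa^{-1}I$ for a known $\kappa\ge1$.*

The largest eigenvalue of $\Sigma$ may be of order $d$, so a feature may have many noisy copies. The *relevant set* $S$ is the smallest set such that $Y$ and $X$ are independent given $X_S$. It is unique because $X$ has a positive density. We write $k_0=|S|$.

### 2.2 Hilbert–Schmidt independence criterion

We use an output kernel and an input kernel of the forms

$$\phi(y,y')=\int\phi_s(y)\overline{\phi_s(y')}\,\pi(ds),\qquad \psi(z,z')=\int e^{\mathrm it(z-z')}e^{\kappa t^2}\nu(dt),$$

where $\pi$ and $\nu$ are probability measures, $\nu$ is symmetric, and $|\phi_s|\le1$. The HSIC of Gretton *et al.* (2005) is then

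$$\mathrm{HSIC}(U,Y)=\iint\big|\mathbb E[\phi_s(Y)(e^{\mathrm itU}-\mathbb Ee^{\mathrm itU})]\big|^2e^{\kappa t^2}\,\pi(ds)\nu(dt).$$

The order $r\ge1$ is fixed throughout.

**Assumption 2.** *$\int e^{10\kappa rt^2}\nu(dt)<\infty$, $\nu(\{0\})<1$, and there are outputs $y_+,y_-$ with $\int|\phi_s(y_+)-\phi_s(y_-)|^2\pi(ds)>0$.*

Up to normalization, $\psi$ can be any nonconstant band-limited kernel, or a Gaussian kernel of squared width at least $20\kappa r$. The kernel $\phi$ can be Gaussian, Laplace, or the delta kernel on finitely many classes. The letters $C,c$ denote positive constants that depend only on $\kappa$, $r$ and the kernels.

### 2.3 Whitened effects

Let $Z=\Sigma^{-1}X+Z'$, where $Z'\sim\mathcal N(0,\kappa I-\Sigma^{-1})$ is independent noise. Then $Z\sim\mathcal N(0,\kappa I)$ and $\mathrm{Cov}(Z,X)=I$. Whitening by added noise also appears in Li and Fithian (2021). For a nonempty set $A$ of features and $t\in\mathbb R^A$, the *effect* of $A$ is

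$$\theta_A(s,t)=\mathbb E\Big[\phi_s(Y)\prod_{j\in A}\big(e^{\mathrm it_jZ_j+\kappa t_j^2/2}-1\big)\Big].$$

Its norm is taken in $L^2(\pi\otimes\nu^{\otimes A})$. For a single feature, $\|\theta_j\|^2=\mathrm{HSIC}(Z_j,Y)$. In general, $\|\theta_A\|^2$ is the HSIC-ANOVA term of Da Veiga (2021) for the independent inputs $Z$.

Set $\mu(s,t)=\mathbb E[\phi_s(Y)e^{\mathrm it^\top Z+\kappa|t|^2/2}]$ for $t\in\mathbb R^d$. Extending vectors by zeros, we have

$$\theta_A(s,t)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\mu(s,t_B).\tag{1}$$

Let $f_s(x)=\mathbb E[\phi_s(Y)\mid X=x]$. By the Gaussian shift formula, $x\mapsto\mathbb Ef_s(X+x)$ extends to an entire function, and

$$\mu(s,t)=\mathbb Ef_s(X+x)\big|_{x=\mathrm it}.\tag{2}$$

Thus $\theta_j$ records how the law of $Y$ responds when feature $j$ alone is shifted.

**Proposition 2.1.** *Under Assumptions 1–2:*

*(i) $\theta_A=0$ unless $A\subseteq S$.*

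*(ii) $\sum_{1\le|A|\le r}\|\theta_A\|^2\le C$.*

*(iii) If $\phi$ is characteristic and $\nu$ has a density, then every $j\in S$ belongs to a set $A$ with $\theta_A\ne0$.*

For $k\ge1$ and $\delta\in(0,1]$, let $\mathcal P_r(k,\delta)$ be the class of laws satisfying Assumption 1 such that $|S|\le k$ and

$$\max_{A\ni j,\ |A|\le r}\|\theta_A\|^2\ge\delta\qquad\text{for every }j\in S.$$

By (ii), $|S|\le C/\delta$ on this class. By (iii), no relevant feature is invisible at all orders. Effects of order greater than $r$ are unrestricted.

## 3 Decorrelated HSIC Selection

This section describes the algorithms. Let $\mathbf X$ be the $n\times d$ design, let $\hat\Sigma=\mathbf X^\top\mathbf X/n$, and put

$$\lambda=C_0\sqrt{\log(d/\alpha)/n},\qquad\alpha\in(0,1/2).$$

The tuning constants $C_0,C_1,C_2,c_0$ are fixed in the proofs. They depend only on $\kappa$, $r$ and the kernels.

### 3.1 Two convex programs

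Given a working set $T$ and an error budget $m\ge1$, the first program finds a $d\times d$ matrix $M$ and a symmetric matrix $E$ such that

$$|\hat\Sigma M-I|_\infty\le\lambda,\qquad\max_j\sum_{l\in T}(\hat\Sigma M-I)_{lj}^2\le m\lambda^2,\qquad M^\top\hat\Sigma M\preceq4\kappa I+E,\quad|E|_\infty\le\lambda.\tag{3}$$

Here $|\cdot|_\infty$ is the largest absolute entry. This is a semidefinite program. The condition involving $E$ is the dual form of the sparse eigenvalue relaxation of d'Aspremont *et al.* (2007). We fix a measurable rule that chooses a solution from $(\hat\Sigma,T,m)$ alone, with $M=0$ if there is none. The decorrelated features are the columns $\mathbf W_j$ of $\mathbf W=\mathbf XM$.

The second program is a group Lasso for responses $R_1,\dots,R_n$ in a Hilbert space $\mathcal H$, with no penalty on $T$:

$$\hat b\in\operatorname*{argmin}_{b\in\mathcal H^d}\ \frac1{2n}\sum_{i=1}^n\Big\|R_i-\sum_j\mathbf X_{ij}b_j\Big\|^2+2\eta\sum_{j\notin T}\|b_j\|.\tag{4}$$

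### 3.2 Main effects

For $\mathbf w\in\mathbb R^n$, define

$$\chi_i(\mathbf w)=e^{\mathrm i\mathbf w_i+|\mathbf w|^2/(2n)},\qquad N(\mathbf w)(s,t)=\frac1n\sum_{i=1}^n\phi_s(Y_i)\{\chi_i(t\mathbf w)-1-\mathrm it\mathbf w_i\}.$$

We estimate the linear part of an effect by (4) and the rest by $N$.

**Algorithm 1.** Start with $T=\emptyset$ and $m=\lfloor c_0/\lambda^2\rfloor$. While $m\ge1$:

1. Solve (3).
2. Solve (4) in $L^2(\pi)$ with $R_i(s)=\phi_s(Y_i)$ and $\eta=\lambda$.
3. Set $\hat\theta_j=\mathrm it\,\hat b_j+N(\mathbf W_j)$ for every $j$.
4. Replace $T$ by $\{j:\|\hat\theta_j\|\ge C_1\lambda\}$ and $m$ by $\lfloor m/2\rfloor$.

Return $\hat S=T$.

All rounds use the same sample, and neither $k$ nor $\delta$ is an input.

To refit on a set $T$, let $\mathbf W^{[T]}=\mathbf X_T\hat\Sigma_{TT}^{-1}$, padded with zero columns. Put $\hat\mu^{[T]}(s,t)=n^{-1}\sum_i\phi_s(Y_i)\chi_i(\mathbf W^{[T]}t)$, and define $\hat\theta^{[T]}_A$ by (1). We call $\hat\theta^{[S]}$ the *oracle estimator*.

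### 3.3 Interactions

**Algorithm 2.** Solve (3) once, with $T=\emptyset$ and $m=1$. For each $B$ with $1\le|B|\le r$, define the following functions of $s$ and $t\in\mathbb R^B$:

$$\tilde\mu=\frac1n\sum_i\phi_s(Y_i)\chi_i(\mathbf Wt),\qquad R_i=\phi_s(Y_i)\chi_i(\mathbf Wt)-\mathrm i\tilde\mu\,(\mathbf Wt)_i.$$

Solve (4) in $\mathcal H_B=L^2\big((1+|t|^2)\,\pi\otimes\nu^{\otimes B}\big)$ with $T=\emptyset$ and $\eta=C_2\lambda$, and set

$$\hat\mu_B=\tilde\mu-\mathrm i\sum_l\big((\hat\Sigma M-I)t\big)_l\,\hat b_l.$$

Let $\hat\mu_\emptyset=n^{-1}\sum_i\phi_s(Y_i)$ and form $\hat\theta_A$ by (1). Return the union of the sets $A$ with $1\le|A|\le r$ and $\|\hat\theta_A\|\ge\sqrt\delta/2$.

A solution of (4) can be taken in the span of the $R_i$, so only Gram matrices are needed. Their entries involve kernel values and integrals in at most $r$ variables, which are explicit for Gaussian $\psi$ and which we count as single operations. The proofs tolerate inverse-polynomial errors in (3) and (4). Both algorithms therefore run in polynomial time for fixed $r$.

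## 4 Theoretical Analysis

We now state the guarantees, all of which are non-asymptotic. The proofs are in the Appendix.

### 4.1 Main effects

**Theorem 4.1.** *Under Assumptions 1–2 with $r=1$, suppose that $n\ge C\delta^{-1}\log(d/\alpha)$. For every $k$ and every law in $\mathcal P_1(k,\delta)$, with probability at least $1-\alpha$, Algorithm 1 returns $\hat S=S$. On the same event, the refitted estimator equals the oracle estimator, and*

$$\max_j\|\hat\theta_j^{[\hat S]}-\theta_j\|\le C\sqrt{\log(d/\alpha)/n}.$$

**Remark.** If $T$ has $m$ errors, the bias of one estimate $\hat\theta_j$ is bounded only by $C\sqrt m\lambda$, far above the threshold. The key step shows that the squared errors of *any $m$ estimates together* are at most $Cm\lambda^2$. Hence at most $m/2$ features are misclassified in the next round. The semidefinite constraint makes this possible by preventing the biases of many features from aligning.

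### 4.2 Interactions

**Theorem 4.2.** *Under Assumptions 1–2:*

*(i) If $n\ge C\delta^{-1}\log(d/\alpha)$, there is a selector that does not use $\Sigma$ and satisfies $\mathbb P(\hat S=S)\ge1-\alpha$ for every law in $\mathcal P_r(k,\delta)$.*

*(ii) If $\Sigma$ is known, the same guarantee is attained in polynomial time.*

*(iii) If $d\ge16$, $\delta\le c$ and $n\le c\delta^{-1}\log d$, every selector errs with probability at least $1/2$ for some law in $\mathcal P_1(1,\delta)$ with $\Sigma=I$.*

**Remark.** Since $\mathcal P_1(1,\delta)\subseteq\mathcal P_r(k,\delta)$, the minimax sample size is $\delta^{-1}\log d$ at every fixed order, and Theorem 4.1 is optimal. The selector in (i) uses exhaustive search.

**Theorem 4.3.** *Under Assumptions 1–2, suppose that $\max(|S|,1)\le k$ and $k\lambda^2\le c$. With probability at least $1-\alpha$, Algorithm 2 satisfies*

$$\max_{1\le|A|\le r}\|\hat\theta_A-\theta_A\|\le C(\lambda+k\lambda^2).$$

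*In particular, it recovers $S$ with this probability on $\mathcal P_r(k,\delta)$ once $n\ge C(\delta^{-1}+k\delta^{-1/2})\log(d/\alpha)$.*

**Remark.** The error bound has the familiar debiased Lasso form. By Theorem 4.1, its second term is unnecessary for selecting main effects. The next theorem indicates that efficient methods cannot remove it for pairs, even when every relevant feature has a strong effect.

A statistic has *sample degree at most $D$* if it is a sum of functions that each depend on at most $D$ observations and are square-integrable under the null law. This includes polynomials of degree $D$ in the data and bounded U- and V-statistics of order $D$.

**Theorem 4.4.** *Under Assumption 2, let $r\ge2$, $\kappa\ge2$, $\delta^{-1/2}\le k\le c/\delta$ and $d\ge k^4$. There are a null law with $S=\emptyset$ and a prior on laws in $\mathcal P_2(k,\delta)$ with $S\neq\emptyset$ for which the following holds. If*

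$$1\le D\le c\,\delta^{-1/2}\log d\qquad\text{and}\qquad n\le c\,\frac{k}{\sqrt\delta}\,\frac{(\log d)^2}{D},$$

*then every statistic $F$ of sample degree at most $D$ satisfies*

$$|\mathbb E_{\rm prior}F-\mathbb E_{\rm null}F|^2\le2d^{-1/4}\,\mathrm{Var}_{\rm null}(F).$$

**Remark.** Any successful selector distinguishes these two hypotheses. For $D\asymp\log d$, the bound matches Theorem 4.3, including the logarithm. For $k<\delta^{-1/2}$, Theorem 4.2(iii) already matches it. Theorem 4.4 is unconditional for the stated statistics. For general polynomial-time algorithms it is evidence of the usual low-degree kind (Kunisky *et al.*, 2019; Brennan *et al.*, 2021), and not a proof. Hidden covariance perturbations were used for linear functionals by Cai and Guo (2017), and in a low-degree bound by Xie and Huang (2026). Here they must conceal all the strong effects at once.

## 5 Examples

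Two analytic examples illustrate the results. In both, $Y$ takes the values $y_\pm$, coded as $\pm1$.

### 5.1 Features hidden from pairwise criteria

Let $(X_1,X_2)$ have unit variances, correlation $1/2$ and density $p$, and let the other features be independent of this pair. Take $u=\mathbf 1_{[0,1]}-\mathbf 1_{[-1,0)}$ and

$$\mathbb E[Y\mid X]=c\,u(X_1)u(X_2)/p(X_1,X_2).$$

Then $Y$ is independent of each single feature, so the population coefficient of sparse HSIC regression is zero for every kernel. However, $\theta_j$ is a nonzero multiple of $\hat u(t\Omega_{1j})\hat u(t\Omega_{2j})e^{t^2\Omega_{jj}/2}$ for $j=1,2$, where $\Omega=\Sigma^{-1}$ and $\hat u$ is the Fourier transform. For Gaussian $\psi$, both main effects are nonzero and Theorem 4.1 applies.

### 5.2 Many nonlinear effects

Let $|S|=k$ and $\Sigma_{SS}=I$, with the remaining correlations arbitrary subject to Assumption 1. Take

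$$\mathbb E[Y\mid X]=\sin\Big(k^{-1/2}\sum_{j\in S}(X_j^2-1)\Big).$$

Every function of $Y$ is uncorrelated with every feature. By (2) and the noncentral chi-square characteristic function, $\sqrt k\,\theta_j(s,t)$ tends to $-e^{-1}t^2\{\phi_s(y_+)-\phi_s(y_-)\}/2$ for $j\in S$. Fatou's lemma gives $\|\theta_j\|^2\ge c/k$ for large $k$, so Algorithm 1 needs only $O(k\log d)$ samples.

## 6 Conclusion

For Gaussian features under Assumptions 1–2, unknown correlations cost only a constant factor in the sample size for model-free selection. This rate is attained efficiently for main effects. For interactions, there is a low-degree barrier at $k\delta^{-1/2}\log d$, and a polynomial-time algorithm matches it.

The proofs use Gaussian rotation invariance, so designs with unknown marginal transformations remain open. The optimal dependence on $\kappa$ and $r$, and a hardness proof for all polynomial-time algorithms, are also open.

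# Appendix

Write $L=\log(d/\alpha)$ and $\Omega=\Sigma^{-1}$. The Euclidean norm is $|\cdot|$, and $\circ$ is the entrywise product. In all upper bounds we work with an integer $k\ge\max(k_0,1)$ such that $k\lambda^2\le c$. In particular, $kL/n$ is as small as needed. We choose $C_0$ first and $c$ afterwards.

## A Auxiliary results

**Proof of Proposition 2.1.** (i) For $j\notin S$, the variable $Z_j$ is uncorrelated with $(X_S,Z_{-j})$. It is therefore independent of $(Y,Z_{-j})$, and its factor in $\theta_A$ has mean zero.

(ii) Fix $t\in\mathbb R^r$ and assign its first $|A|$ coordinates to the elements of each $A$. The products defining the $\theta_A$ are orthogonal and have second moments at most $e^{\kappa|t|^2}$. Apply Bessel's inequality and integrate.

(iii) Suppose that $\theta_A=0$ for all $A\ni j$. By analyticity and inversion of (1), $\mu(s,t)$ does not depend on $t_j$ for almost every $s$. By (2) and injectivity of Gaussian convolution, $f_s$ does not depend on $x_j$. Since $\phi$ is characteristic, $j\notin S$. ∎

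**Lemma A.1.** *With probability at least $1-\alpha/4$:*

*(a) $|u|\le4\sqrt\kappa\,|\mathbf Xu|/\sqrt n+\lambda|u|_1$ for all $u\in\mathbb R^d$.*

*(b) $\frac12\Sigma_{TT}\preceq\hat\Sigma_{TT}\preceq2\Sigma_{TT}$ whenever $|T|\le2k$.*

*(c) Program (3) is feasible whenever $|T\setminus S|\le m$.*

*(d) Let $\Phi_i(s)=\phi_s(Y_i)$, and let $b^\circ$ be the least squares coefficient of $\Phi$ on $\mathbf X_S$, padded with zeros. Then $\|\mathbf X_j^\top(\Phi-\mathbf Xb^\circ)/n\|\le\lambda$ for all $j$.*

**Proof.** Theorem 1 of Raskutti *et al.* (2010) states that, with probability at least $1-Ce^{-cn}$, all $u$ satisfy

$$|\mathbf Xu|/\sqrt n\ge\tfrac14|\Sigma^{1/2}u|-9\big(\max_j\Sigma_{jj}\log d/n\big)^{1/2}|u|_1.$$

This gives (a). Part (b) follows from the Gaussian singular value bounds and a union bound.

For (c), let $\mathbf G=\mathbf X-\mathbf X_S\Sigma_{SS}^{-1}\Sigma_{S\cdot}$. This matrix is independent of $(\mathbf X_S,Y_1,\dots,Y_n)$. Its rows have covariance $\Sigma'=\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}\preceq\Sigma$. Let $Q$ project onto the orthogonal complement of the columns of $\mathbf X_S$, and put

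$$\tilde\Sigma=\frac{\mathbf G^\top Q\mathbf G}{n-k_0},\qquad\mathbf W^*=\mathbf W^{[S]}+\frac n{n-k_0}Q\mathbf X\Omega.$$

The matrix $\mathbf W^*$ has the form $\mathbf XM^*$. Since $Q\mathbf X=Q\mathbf G$, direct multiplication gives

$$\frac{\mathbf X^\top\mathbf W^*}n-I=\frac{\mathbf G^\top\mathbf W^{[S]}}n+(\tilde\Sigma-\Sigma')\Omega,\qquad\frac{\mathbf W^{*\top}\mathbf W^*}n=\hat\Sigma_{SS}^{-1}+\frac n{n-k_0}\Omega\tilde\Sigma\Omega,$$

where $\hat\Sigma_{SS}^{-1}$ is padded with zeros.

Given $\mathbf X_S$ with $\hat\Sigma_{SS}^{-1}\preceq2\kappa I$, the entries of $\mathbf G^\top\mathbf W^{[S]}/n$ are Gaussian with variance at most $2\kappa^2/n$. The entries of $(\tilde\Sigma-\Sigma')\Omega$ and $\Omega(\tilde\Sigma-\Sigma')\Omega$ are distributed as averages of $n-k_0$ independent centered products of Gaussians with variances at most $\kappa$. By Gaussian tails and Bernstein's inequality, all these entries are at most $\lambda/2$ in absolute value with probability at least $1-\alpha/16$.

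The rows of $\mathbf X^\top\mathbf W^*/n-I$ indexed by $S$ vanish, and $\Omega\Sigma'\Omega\preceq\kappa I$. Thus $M^*$ satisfies (3) for all the stated $(T,m)$ simultaneously.

The quantity in (d) equals $\mathbf G_j^\top Q\Phi/n$. Given $\mathbf X_S$ and the outputs, it is a centered Gaussian element with second moment at most $\kappa/n$. Gaussian concentration and a union bound finish the proof. ∎

Let $\mathcal E$ be the event that (a)–(c) hold. It depends only on $\hat\Sigma$.

**Lemma A.2.** *Assume (a), and let $|T\triangle S|\le m\le k$. Suppose that $b$ is supported on $S$ and that the scores $\varrho_j=\mathbf X_j^\top(R-\mathbf Xb)/n$ have norm at most $\eta$ and vanish on $S\cap T$. Then the solution of (4) satisfies*

$$\sum_j\|\hat b_j-b_j\|^2\le Cm\eta^2,\qquad\sum_j\|\hat b_j-b_j\|\le Ck\eta.$$

**Proof.** Let $h=\hat b-b$ and $O=(S\cup T)^c$. Write $\|h\|_1=\sum_j\|h_j\|$ and $\|h\|_2^2=\sum_j\|h_j\|^2$. Comparing the objective at $\hat b$ and at $b$ gives

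$$\frac{\|\mathbf Xh\|_2^2}{2n}\le\eta\|h_{S\triangle T}\|_1+\eta\|h_O\|_1+2\eta\big(\|h_{S\setminus T}\|_1-\|h_O\|_1\big)\le3\eta\sqrt m\|h\|_2-\eta\|h_O\|_1.$$

Hence $\|h\|_1\le4\sqrt{2k}\|h\|_2$. Apply (a) to $u_j=\langle\gamma,h_j\rangle$, where $\gamma$ is standard Gaussian on the real span of the $h_j$, and take $L^2$ norms over $\gamma$. This gives

$$\|h\|_2\le4\sqrt\kappa\|\mathbf Xh\|_2/\sqrt n+\lambda\|h\|_1.$$

The last term is at most $\|h\|_2/2$. Therefore $\|h\|_2^2\le384\kappa\eta\sqrt m\|h\|_2$, and both claims follow. ∎

We use Schur's product theorem in the following form. If $G\succeq0$ and $A\preceq B$, then $G\circ A\preceq G\circ B$. In particular, $\|G\circ A\|\le\max_jG_{jj}\|A\|$ for $A\succeq0$.

**Lemma A.3.** *Let $G$ have size at most $m$, and suppose that $0\preceq G\preceq KI+E$ with $K\ge0$ and $|E|_\infty\le\eta$. Then $\|G\circ G\|\le2K\max_jG_{jj}+m\eta^2$.*

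**Proof.** Put $H=\|G\circ G\|$. For a unit vector $x$, Schur's theorem and the Cauchy–Schwarz inequality give

$$x^\top(G\circ G)x\le K\max_jG_{jj}+\eta\sum_{j,l}|x_jx_lG_{jl}|\le K\max_jG_{jj}+\eta|x|_1\Big(\sum_{j,l}|x_jx_l|G_{jl}^2\Big)^{1/2}.$$

The last term is at most $\eta\sqrt{mH}\le(m\eta^2+H)/2$. Maximize over $x$. ∎

**Lemma A.4.** *Let $D(s,t)\in\mathbb C^m$ be random, let $\max(m,2)\le p\le n$, and let $\int B(t)^2\,d\nu^{\otimes r}\le C$. If $\|\,|D(s,t)|\,\|_{L^p}\le CB(t)\sqrt{p/n}$ for all $(s,t)$, then*

$$\mathbb P\Big(\sum_j\|D_j\|^2>Cp/n\Big)\le e^{-p}.$$

*The moment hypothesis holds if, for every unit vector $v$ and every $x>0$,*

$$\mathbb P\big(|v^\top D(s,t)|>CB(t)(\sqrt{x/n}+x/n)\big)\le4e^{-x}.$$

**Proof.** For the first claim, apply Minkowski's integral inequality in $L^{p/2}$ and then Markov's inequality. For the second, take a $1/2$-net of the unit sphere of $\mathbb C^m$ with at most $25^m$ points and integrate the resulting tail bound. ∎

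## B Concentration for data-dependent features

We use two inequalities of Barthe *et al.* (2011, Proposition 11 and Section 3.1). Both hold for nonnegative measurable functions $f_i$.

- If $u_1,\dots,u_n$ are the columns of a Haar matrix in $SO(n)$, then $\mathbb E\prod_if_i(u_i)\le\prod_i(\mathbb Ef_i(u_i)^2)^{1/2}$.
- If $g$ is standard Gaussian and the orthogonal projections $P_i$ satisfy $\sum_iP_i\preceq3I$, then $\mathbb E\prod_if_i(P_ig)\le\prod_i(\mathbb Ef_i(P_ig)^3)^{1/3}$.

### B.1 Conditioning on the sample covariance

By rotation invariance, we may take $\mathbf X=U^\top\mathbf X^0$, where $\mathbf X^0$ has the law of $\mathbf X$ and $U$ is an independent Haar matrix in $SO(n)$. The outputs are then drawn independently given the rows of $\mathbf X$. Let $\mathbb E_*$ denote expectation given $\mathbf X^0$. This conditioning fixes $\hat\Sigma$.

Put $x_l=\mathbf X^0_l/\sqrt n$ and $\omega_i=\sqrt n\,Ue_i$. If a coefficient vector $\beta$ depends only on $\hat\Sigma$, then $(\mathbf X\beta)_i=\langle w,\omega_i\rangle$ for the fixed vector $w=\sum_l\beta_lx_l$. We call $w$ the *representative* of $\mathbf X\beta$.

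Let $\Pi$ project onto $V=\mathrm{span}\{x_l:l\in S\}$, and let $z_j\in V$ represent $\mathbf W_j^{[S]}$. Then $\langle x_l,z_j\rangle=\mathbf 1\{l=j\}$ for $l\in S$. Finally, set $\chi(w,x)=e^{\mathrm i\langle w,x\rangle+|w|^2/2}$, and let $g\sim\mathcal N(0,I_n)$.

**Lemma B.1.** *Fix $\mathbf X^0$ and $s$.*

*(i) If $\|F(\omega_1)\|_{L^p}\le Bp$ for all $p\ge1$, then $n^{-1}\sum_i\phi_s(Y_i)F(\omega_i)$ differs from its conditional mean by more than $CB(\sqrt{x/n}+x/n)$ with probability at most $4e^{-x}$.*

*(ii) There is a function $h_s$ with $|h_s|\le1$ and $h_s(x)=h_s(\Pi x)$ such that*

$$|\mathbb E_*\phi_s(Y_1)F(\omega_1)-\mathbb Eh_s(g)F(g)|\le C(1+|w|)(1+|w'|)/\sqrt n$$

*for all $F$ of the form $e^{\mathrm i\langle w,x\rangle}$ or $\langle w',x\rangle e^{\mathrm i\langle w,x\rangle}$.*

**Proof.** (i) Let $\xi_i$ be the centered real or imaginary part of the $i$-th summand. Apply the first Brascamp–Lieb inequality to $\mathbb E_*[e^{u\xi_i}\mid\omega_i]$. With Jensen's inequality, this gives, for $|u|\le c/B$,

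$$\mathbb E_*e^{u\sum_i\xi_i}\le(\mathbb E_*e^{2u\xi_1})^{n/2}\le e^{Cnu^2B^2}.$$

Chernoff's bound gives the claim.

(ii) Couple $\omega_1=\sqrt ng/|g|$. Then $\|\langle w,\omega_1-g\rangle\|_{L^4}\le C|w|/\sqrt n$, so replacing $F(\omega_1)$ by $F(g)$ costs at most the stated error.

Let $f(g)=\mathbb E_*[\phi_s(Y_1)\mid\omega_1]$ and $h_s(g)=\mathbb E[f(g)\mid\Pi g]$. The function $f$ depends only on $\Pi\omega_1$, so it is invariant under orthogonal maps that fix $V$ pointwise. Choose $q=\lfloor(n-k_0)/2\rfloor$ such maps that send the components of $w,w'$ in $V^\perp$ into mutually orthogonal planes. The resulting copies $F_1,\dots,F_q$ of $F$ are independent and identically distributed given $\Pi g$. Therefore

$$|\mathbb E(f-h_s)F|=\Big|\mathbb E(f-h_s)\frac1q\sum_l\big(F_l-\mathbb E[F\mid\Pi g]\big)\Big|\le\frac{\|F(g)\|_{L^2}}{\sqrt q}.\qquad∎$$

Integrating over $V^\perp$ shows that

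$$H_s(w):=\mathbb Eh_s(g)\chi(w,g)\quad\text{satisfies}\quad H_s(w)=H_s(\Pi w).\tag{5}$$

### B.2 The oracle estimator

**Lemma B.2.** *Outside a subset of $\mathcal E$ of probability at most $\alpha/4$, the following holds on $\mathcal E$. For all $|B|\le r$, the norm of $\hat\mu^{[S]}-\mu$ in $L^2(\pi\otimes\nu^{\otimes B})$ is at most $C\lambda$. Consequently, $\max_{|A|\le r}\|\hat\theta_A^{[S]}-\theta_A\|\le C\lambda$.*

**Proof.** By Lemma A.4 with $p=CL$ and a union bound over $B$, it suffices to show that, for fixed $(s,t)$ and $2\le p\le n$,

$$\big\|\mathbf 1_{\mathcal E}\,(\hat\mu^{[S]}-\mu)(s,t)\big\|_{L^p}\le Ce^{4\kappa|t|^2}\sqrt{p/n}.\tag{6}$$

If $t_S=0$, this is Hoeffding's inequality. Otherwise write $t_S^\top\Sigma_{SS}^{-1}X_S=\sigma\varepsilon$, where $\varepsilon$ is standard normal and $\sigma^2\le\kappa|t|^2$. The difference $t^\top Z-\sigma\varepsilon$ is independent of $(X_S,Y)$. Hence

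$$\mu(s,t)=\mathbb E\,\phi_s(Y)e^{\mathrm i\sigma\varepsilon+\sigma^2/2}.$$

Let $X'$ be a basis of the linear forms in $X_S$ that are independent of $\varepsilon$. Let $\mathbf X'$ and $\boldsymbol\varepsilon$ collect the sample values, and let $Q$ project onto the orthogonal complement of the columns of $\mathbf X'$. The equations $\mathbf X_S^\top\mathbf W^{[S]}t/n=t_S$ give

$$\mathbf W^{[S]}t=\sigma Q\boldsymbol\varepsilon/\hat a,\qquad\hat a=|Q\boldsymbol\varepsilon|^2/n,\qquad\sigma^2/\hat a=t_S^\top\hat\Sigma_{SS}^{-1}t_S.$$

On $\mathcal E$ we have $\hat a\in[1/2,2]$. Also $\|\hat a-a\|_{L^p}\le C\sqrt{p/n}$, where $a=(n-k_0+1)/n\ge1/2$. Within the error allowed in (6), we may thus replace $\hat\mu^{[S]}$ by $e^{\sigma^2/(2a)}\Theta$, where

$$\Theta=\frac1n\sum_i\phi_s(Y_i)e^{\mathrm i\tau(Q\boldsymbol\varepsilon)_i},\qquad\tau=\sigma/a.$$

Condition on $\mathbf X'$ and introduce an independent $\boldsymbol\zeta\sim\mathcal N(0,I_n)$. The pair $(\varepsilon_i,(Q\boldsymbol\varepsilon)_i+\zeta_i)$ is a function of $P_i(\boldsymbol\varepsilon,\boldsymbol\zeta)$, where $P_i$ projects onto the span of the orthogonal vectors $(e_i,0)$ and $(Qe_i-Q_{ii}e_i,e_i)$. Both vectors have length at least one, and $\|Q-\mathrm{diag}\,Q\|\le1$. Thus

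$$\sum_i|P_i(x,y)|^2\le|x|^2+|(Q-\mathrm{diag}\,Q)x+y|^2\le3(|x|^2+|y|^2).$$

As in Lemma B.1(i), the second Brascamp–Lieb inequality gives a Hoeffding bound for $n^{-1}\sum_i\phi_s(Y_i)e^{\mathrm i\tau((Q\boldsymbol\varepsilon)_i+\zeta_i)}$. Averaging over $\boldsymbol\zeta$ yields

$$\|\Theta-\mathbb E[\Theta\mid\mathbf X']\|_{L^p}\le Ce^{\tau^2/2}\sqrt{p/n}.$$

Given $\mathbf X'$, the variable $(Q\boldsymbol\varepsilon)_i-Q_{ii}\varepsilon_i$ is independent of $(\varepsilon_i,Y_i)$ and has variance $Q_{ii}(1-Q_{ii})$. Hence $\mathbb E[\Theta\mid\mathbf X']=n^{-1}\sum_i\Lambda(X_i',Q_{ii})$, where

$$\Lambda(x',q)=e^{-\tau^2q(1-q)/2}\,\mathbb E[\phi_s(Y)e^{\mathrm i\tau q\varepsilon}\mid X'=x'].$$

This function is bounded by one and is $C(1+\tau^2)$-Lipschitz in $q\in[0,1]$. Concentration on the sphere gives $\|Q_{ii}-a\|_{L^p}\le C\sqrt{p/n}$. Replace each $Q_{ii}$ by $a$, and apply Hoeffding's inequality to the independent variables $\Lambda(X_i',a)$. Finally,

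$$e^{\sigma^2/(2a)}\,\mathbb E\Lambda(X',a)=\mu(s,t),\qquad\sigma^2/(2a)+\tau^2/2\le3\sigma^2.$$

This proves (6). ∎

## C Proof of Theorem 4.1

**Lemma C.1.** *Fix $\mathbf X^0\in\mathcal E$. With conditional probability at least $1-\alpha/4$, the following holds for all $1\le m\le k$, all $T$ with $|T\triangle S|\le m$, and all $J$ with $|J|\le m$. The matrix $\mathbf W$ obtained from $(T,m)$ satisfies*

$$\sum_{j\in J}\|N(\mathbf W_j)-N(\mathbf W_j^{[S]})\|^2\le Cm\lambda^2.$$

**Proof.** Fix $(m,T,J)$. Let $w_j$ represent $\mathbf W_j$, and put $y_j=\Pi w_j$ and $a_j=y_j-z_j$. Denote the Gram matrices of these families on $J$ by $G_w,G_y,G_z,G_a$. By (3) and Lemma A.1(b),

$$G_y\preceq G_w\preceq4\kappa I+E_{JJ},\qquad G_z\preceq2\kappa I.$$

In particular, $w_j,y_j,z_j$ have squared length at most $5\kappa$. Set $\Psi(w,x)=\chi(tw,x)-1-\mathrm it\langle w,x\rangle$.

*Step 1: fluctuations.* For a unit vector $v\in\mathbb C^J$, let $F=\sum_jv_j\Psi(w_j,\cdot)$. Its Hessian is $-t^2\sum_jv_j\chi(tw_j,x)w_jw_j^\top$. By Lemma A.3, the Frobenius norm of the Hessian is at most

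$$t^2e^{5\kappa t^2/2}\|G_w\circ G_w\|^{1/2}\le Ct^2e^{5\kappa t^2/2}=:B(t).$$

Moreover, $\mathbb EF(g)=0$ and $\mathbb E\nabla F(g)=0$. The Poincaré inequality gives $\mathbb E|\nabla F(g)|^2\le B^2$. Since $|\nabla F|$ is $B$-Lipschitz, $\|\,|\nabla F(g)|\,\|_{L^p}\le CB\sqrt p$. The Gaussian inequality $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\,|\nabla F|\,\|_{L^p}$ (Pisier, 1986) then gives $\|F(g)\|_{L^p}\le CBp$.

For $\omega=\sqrt ng/|g|$, we have $\|\,|\omega-g|\,\|_{L^p}\le C\sqrt p$ and

$$|F(\omega)-F(g)|\le|\nabla F(g)||\omega-g|+B|\omega-g|^2/2.$$

Thus $\|F(\omega)\|_{L^p}\le CBp$ as well. Lemmas B.1(i) and A.4, with $p=10mL$, give

$$\sum_{j\in J}\|N(\mathbf W_j)-\mathbb E_*N(\mathbf W_j)\|^2\le Cm\lambda^2$$

except with probability $(\alpha/d)^{10m}$. The same argument applies to $\mathbf W^{[S]}$. There are at most $(d+1)^{2m}$ pairs $(T,J)$, so the failure probabilities sum over all $m$ to at most $\alpha/4$.

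*Step 2: geometry of the errors.* For $l\in S$, we have $\langle x_l,a_j\rangle=(\hat\Sigma M-I)_{lj}$. Split $S$ into $S\cap T$ and $S\setminus T$. By (3), the squares of these entries sum to at most $2m\lambda^2$. Since $a_j\in V$, it follows that $|a_j|^2\le4\kappa m\lambda^2$. Also

$$G_a\preceq2G_y+2G_z\preceq12\kappa I+2E_{JJ}.$$

Lemma A.3 gives $\|G_a\circ G_a\|\le Cm\lambda^2$, and Schur's theorem gives $\|G_a\circ G_z\|\le Cm\lambda^2$. Since $G_y\preceq2G_a+2G_z$, we conclude that

$$\|G_a\circ G_y\|+\|G_a\circ G_z\|\le Cm\lambda^2.\tag{7}$$

*Step 3: bias.* Define

$$\Delta_j=\mathbb Eh_s(g)\{\Psi(y_j,g)-\Psi(z_j,g)\}.$$

By Lemma B.1(ii) and integration over $V^\perp$, the difference $\mathbb E_*[N(\mathbf W_j)-N(\mathbf W_j^{[S]})]-\Delta_j$ has norm at most $C/\sqrt n$. Since

$$\mathbb E\,\Psi(w,g)\overline{\Psi(w',g)}=\sum_{q\ge2}\frac{t^{2q}}{q!}\langle w,w'\rangle^q,$$

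the Cauchy–Schwarz inequality gives, for every unit vector $v$,

$$\Big|\sum_jv_j\Delta_j\Big|^2\le\sum_{q\ge2}\frac{t^{2q}}{q!}\Big|\sum_jv_j(y_j^{\otimes q}-z_j^{\otimes q})\Big|^2.$$

Write $y_j^{\otimes q}-z_j^{\otimes q}=\sum_{l=1}^qy_j^{\otimes(l-1)}\otimes a_j\otimes z_j^{\otimes(q-l)}$. For each $l$, the Gram matrix of these tensors is the entrywise product of $G_a$ with $q-1\ge1$ factors equal to $G_y$ or $G_z$. By (7) and Schur's theorem, its norm is at most $C(5\kappa)^{q-2}m\lambda^2$. Maximizing over $v$ gives

$$\sum_{j\in J}|\Delta_j|^2\le Cm\lambda^2\sum_{q\ge2}\frac{q^2(5\kappa t^2)^q}{q!}\le Cm\lambda^2e^{10\kappa t^2}.$$

Integrate over $(s,t)$ and combine with Step 1. ∎

**Proof of Theorem 4.1.** Take $k=\lfloor c_0/\lambda^2\rfloor$, with $c_0$ small enough for the preceding lemmas. Proposition 2.1(ii) and the sample size condition give $k\ge\max(k_0,1)$. We work on the events of Lemmas A.1, B.2 and C.1, whose intersection has probability at least $1-\alpha$.

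We show by induction that $|T\triangle S|\le m$ throughout the algorithm. This holds initially. Suppose that it holds at the start of a round. The oracle estimator is $\hat\theta_j^{[S]}=\mathrm itb_j^\circ+N(\mathbf W_j^{[S]})$, and the scores of $b^\circ$ vanish on $S$. Lemmas A.2 and C.1 therefore give a constant $C_*$, independent of $C_1$, such that

$$\sum_{j\in J}\|\hat\theta_j-\hat\theta_j^{[S]}\|^2\le C_*m\lambda^2\qquad\text{whenever }|J|\le m.\tag{8}$$

Both lemmas are uniform in $T$, so they apply to the data-dependent working set.

Choose $C_1^2=2C_*$. The oracle estimator vanishes outside $S$. On $S$, Lemma B.2 gives $\|\hat\theta_j^{[S]}\|\ge\sqrt\delta-C\lambda\ge2C_1\lambda$. Thus each misclassified feature contributes at least $2C_*\lambda^2$ to the left side of (8). A set of $\lfloor m/2\rfloor+1\le m$ misclassified features would contradict (8). The new working set therefore has at most $\lfloor m/2\rfloor$ errors.

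The algorithm ends with $m=0$, so $\hat S=S$. The estimation bound is Lemma B.2. ∎

## D Proof of Theorem 4.2

**Part (i).** By Proposition 2.1(ii), we may assume $k\le C/\delta$, so that $k\lambda^2\le c$. For $|T|\le2k$, let $\mathrm{Sel}(T)$ be the union of the sets $A\subseteq T$ with $1\le|A|\le r$ and $\|\hat\theta_A^{[T]}\|\ge\sqrt\delta/2$. Call a set $S'$ with $|S'|\le k$ *stable* if

$$|\mathrm{Sel}(T)\triangle S'|\le|T\setminus S'|/2\qquad\text{for all }T\supseteq S'\text{ with }|T|\le2k.$$

If $S'$ and $S''$ are both stable, the choice $T=S'\cup S''$ gives $|S'\triangle S''|\le|S'\triangle S''|/2$. So there is at most one stable set, and the selector returns it if it exists. We show that $S$ is stable, working on the events of Lemmas A.1 and B.2. The case $T=S$ follows from Lemma B.2.

Let $T\supset S$ and $m=|T\setminus S|\ge1$. The representatives $w_j$ of $\mathbf W_j^{[T]}$ have Gram matrix $G\preceq2\kappa I$ and satisfy $\Pi w_j=z_j$. By Lemma B.1(ii) and (5),

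$$\|\mathbb E_*\hat\theta_A^{[T]}-\mathbb E_*\hat\theta_A^{[S]}\|\le C/\sqrt n.$$

By Lemmas B.1(i) and A.4, all the $\hat\theta_A^{[S]}$ lie within $C\lambda$ of their conditional means, except with probability $\alpha/4$. It follows that

$$\|\mathbb E_*\hat\theta_A^{[T]}-\theta_A\|\le C\lambda\le\sqrt\delta/4.\tag{9}$$

Call a family $(A_j)_{j\in J}$ of subsets of $T$ *separated* if $|J|\le m$, $|A_j|\le r$ and $A_j\cap J=\{j\}$. Fix $t\in\mathbb R^r$ and assign its first $|A_j|$ coordinates to each $A_j$. Write $\hat\theta_A^{[T]}=n^{-1}\sum_i\phi_s(Y_i)F_A(\omega_i)$, where $F_A$ is the alternating sum of the functions $\chi(\sum_{l\in B}t_lw_l,\cdot)$ given by (1).

Add independent $\mathcal N(0,2\kappa I-G)$ noise to $(\langle w_l,g\rangle)_{l\in T}$, and call the result $\Gamma$. Then $\Gamma\sim\mathcal N(0,2\kappa I)$ and

$$F_A(g)=\mathbb E\Big[\prod_{l\in A}\big(e^{\mathrm it_l\Gamma_l+\kappa t_l^2}-1\big)\,\Big|\,g\Big].$$

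Given $\Gamma_{T\setminus J}$, the products belonging to a separated family are independent, centered, and bounded by $2^re^{\kappa|t|^2}$. For every unit vector $v$, the inequalities of Hoeffding and Jensen give

$$\Big\|\sum_jv_jF_{A_j}(g)\Big\|_{L^p}\le Ce^{\kappa|t|^2}\sqrt p.$$

This function depends only on the projection onto a subspace of dimension $q\le2k\le n/2$. On that subspace, the density ratio of $\omega_1$ to $g$ is

$$\frac{\Gamma(n/2)}{\Gamma((n-q)/2)\,(n/2)^{q/2}}\,(1-|x|^2/n)_+^{(n-q-2)/2}e^{|x|^2/2},$$

where $\Gamma(\cdot)$ is the gamma function (see Diaconis and Freedman, 1987). The ratio is largest at $|x|^2=q+2$, and Stirling's formula bounds it by an absolute constant. The moment bound therefore also holds for $\omega_1$.

There are at most $(d+1)^{(r+1)m}$ choices of $T$ and a separated family. Apply Lemmas B.1(i) and A.4 with $p=CmL$. Except with probability $\alpha/4$, all these choices satisfy

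$$\sum_{j\in J}\|\hat\theta_{A_j}^{[T]}-\mathbb E_*\hat\theta_{A_j}^{[T]}\|^2\le Cm\lambda^2.\tag{10}$$

Suppose that $\mathrm{Sel}(T)$ has more than $m/2$ errors, and choose $\lfloor m/2\rfloor+1$ of them. Each chosen $j$ belongs to a set $A_j\subseteq T$ with $\|\hat\theta_{A_j}^{[T]}-\theta_{A_j}\|\ge\sqrt\delta/2$. Join $j$ to the other chosen elements of $A_j$. This graph has average degree at most $2(r-1)$, so by Turán's theorem it has an independent set $J$ of size at least $m/(4r)$.

The family $(A_j)_{j\in J}$ is separated. By (9), the left side of (10) is at least $m\delta/(64r)$. This contradicts (10) when $n\ge CL/\delta$.

**Part (ii).** When $\Sigma$ is known, we can generate $Z$ for each observation and estimate $\theta_A$ by a sample mean. Hoeffding's inequality, Lemma A.4 and a union bound give error at most $C\lambda$ for all $|A|\le r$. Thresholding at $\sqrt\delta/2$ recovers $S$.

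**Part (iii).** Code $y_\pm$ as $\pm1$, and put $\varphi(s)=\{\phi_s(y_+)-\phi_s(y_-)\}/2$. Under the $j$-th hypothesis, let $\Sigma=I$ and $\mathbb E[Y\mid X]=\beta\sin X_j$. By (2),

$$\theta_j(s,t)=\mathrm i\beta e^{-1/2}\varphi(s)\sinh t.$$

The law belongs to $\mathcal P_1(1,\delta)$ for $\beta^2=C\delta\le1$. Its Kullback–Leibler divergence from the law with an independent fair sign is at most $\beta^2$. By Fano's inequality, the error probability is at least $1-(n\beta^2+\log2)/\log d\ge1/2$. ∎

## E Proof of Theorem 4.3

Work on the events of Lemmas A.1 and B.2. The case $B=\emptyset$ is covered by Lemma B.2, so fix a nonempty $B$. For $t\in\mathbb R^B$, let $w$ and $z$ represent $\mathbf Wt$ and $\mathbf W^{[S]}t$, and put $a=(\hat\Sigma M-I)t$. Then $|w|^2,|z|^2\le5\kappa r|t|^2$ and $|a_l|\le\sqrt r\lambda|t|$. Since $\langle x_l,\Pi w-z\rangle=a_l$ for $l\in S$, we also have

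$$|\Pi w-z|^2\le Ck\lambda^2|t|^2.$$

By (5), $\nabla H_s(w)=\mathrm i\sum_{l\in S}b_lx_l$ for some coefficients $b_l(s,t)$. Set $b_l=0$ outside $S$. The first two derivatives of $H_s$ at a point $u$ have operator norm at most $C(1+|u|^2)e^{|u|^2/2}$. Hence $b_l\in\mathcal H_B$, and Taylor's formula at $\Pi w$ gives

$$\Big\|H_s(z)-H_s(w)+\mathrm i\sum_la_lb_l\Big\|\le Ck\lambda^2.\tag{11}$$

Differentiating under the expectation gives

$$(\hat\Sigma b)_l=\mathbb Eh_s(g)\langle x_l,g\rangle\chi(w,g)-\mathrm i\langle x_l,w\rangle H_s(w).$$

The score $\mathbf X_l^\top(R-\mathbf Xb)/n$ therefore equals

$$\Big\{\frac1n\sum_i\phi_s(Y_i)\langle x_l,\omega_i\rangle\chi(w,\omega_i)-\mathbb Eh_s(g)\langle x_l,g\rangle\chi(w,g)\Big\}-\mathrm i\langle x_l,w\rangle\{\tilde\mu-H_s(w)\}.$$

Apply both parts of Lemma B.1, and then Lemma A.4, to the two braces and to $\hat\mu^{[S]}-H_s(z)$. Since $|x_l|^2\le2\kappa$, the squared envelopes are polynomials times $e^{5\kappa r|t|^2}$. They remain integrable after multiplication by $(1+|t|^2)^2$, which absorbs the weight of $\mathcal H_B$ and the factor $\langle x_l,w\rangle$. A union bound over $(B,l)$ shows that, except with probability $\alpha/4$, all scores have $\mathcal H_B$-norm at most $C_2\lambda$, and

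$$\|\tilde\mu-H_s(w)\|+\|\hat\mu^{[S]}-H_s(z)\|\le C\lambda.\tag{12}$$

Lemma A.2, with $T=\emptyset$ and $m=k$, gives $\sum_l\|\hat b_l-b_l\|_{\mathcal H_B}\le Ck\lambda$. Hence $\|\sum_la_l(\hat b_l-b_l)\|\le Ck\lambda^2$. Together with (11), (12) and Lemma B.2, this yields

$$\|\hat\mu_B-\mu\|\le C(\lambda+k\lambda^2).$$

Equation (1) transfers the bound to the effects. Under the stated sample size, the error is less than $\sqrt\delta/2$, so thresholding recovers $S$. ∎

## F Proof of Theorem 4.4

*Step 1: construction.* Under the null law, $X\sim\mathcal N(0,I)$ and $Y$ is an independent fair sign. Let $q$ be the largest power of two with $3q^2\le k$, so that $k<12q^2$. Put

$$\rho^2=C_3q\sqrt\delta,\qquad\gamma=\rho/\sqrt q,\qquad\epsilon=\rho q^{-3/2}.$$

We choose $C_3$ large and then $c$ small. The hypotheses give $\rho\le1/4$, $\rho\sqrt q\ge2$, $\sqrt\delta\le c$ and $k\epsilon^2\le C\sqrt\delta$.

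The relevant block consists of $q$ *centers* $\xi_1,\dots,\xi_q$ and a vector $\mathsf X$ of $2q^2$ *leaves*, divided into $q$ groups of size $2q$. Let $v_l$ be the normalized indicator of group $l$. Choose $q$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2q$. Let $u_l$ repeat the $l$-th row in every group, scaled to have entries $\pm1/(\sqrt2q)$. The $2q$ vectors $u_l,v_l$ are orthonormal.

The centers are independent standard normals, independent of the leaves. The leaves are centered Gaussian with covariance

$$I-\rho\sum_l(u_lv_l^\top+v_lu_l^\top).$$

This matrix has eigenvalues in $[3/4,5/4]$ and differs from $I$ by at most $\epsilon$ in each entry. The variables $\zeta_l=(u_l+\rho v_l)^\top\mathsf X$ are independent with variance $\sigma^2=1-\rho^2$, and

$$\mathrm{Cov}(\mathsf X,\zeta_l)=\sigma^2u_l.\tag{13}$$

Thus $\zeta_l$ has large coefficients on group $l$, although it is only weakly correlated with each leaf. Set

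$$\mathbb E[Y\mid X]=f(X)=\sin(\gamma\,\xi^\top\zeta).$$

The prior places this block among the $d$ features by a uniformly random injection. The other features are independent standard normals.

*Step 2: every feature in the block has a strong effect.* Suppose that a shift $x$ moves $\xi$ by $a$ and $\zeta$ by $b$. With $\Lambda=1+\gamma^2\sigma^2$, Gaussian integration gives

$$\mathbb Ef(X+x)=\Lambda^{-q/2}\exp\Big(-\frac{\gamma^2(\sigma^2a^\top a+b^\top b)}{2\Lambda}\Big)\sin\frac{\gamma a^\top b}\Lambda.$$

Let $A$ consist of center $l$ and a leaf $j$ in group $l$, and put $b_0=u_l(j)+\rho/\sqrt{2q}$. Since $\rho\sqrt q\ge2$, we have $\gamma b_0\asymp\rho^2/q=C_3\sqrt\delta$, with absolute implied constants. For imaginary shifts the exponential factor is at least one, and the sine vanishes if $a=0$ or $b=0$. By (1) and (2),

$$|\theta_A(s,t)|\ge e^{-\rho^2/2}|\varphi(s)|\,|\sin(\gamma b_0t_1t_2/\Lambda)|.$$

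Since $\nu(\{0\})<1$, we have $\iint\sin^2(xt_1t_2)\,d\nu\,d\nu\ge c'x^2$ for all small $x$. Hence $\|\theta_A\|^2\ge\delta$ for our choice of constants. These pairs cover the block, so the law belongs to $\mathcal P_2(k,\delta)$.

*Step 3: small marginals are close to the null.* Let $J$ be a set of $m$ features in the block, and let $f_J=\mathbb E[f(X)\mid X_J]$. Write $\zeta=\bar\zeta+\zeta'$, where $\bar\zeta=\mathbb E[\zeta\mid X_J]$. The vectors $\xi,\bar\zeta,\zeta'$ are independent, and $\mathrm{Cov}(\zeta')\preceq I$. By (13), $\mathrm{Var}(\bar\zeta_l)\le m/q^2$.

Let $K$ index the centers in $J$. Integrating out the other centers gives $f_J=\mathbb E_{\zeta'}\,G(\bar\zeta+\zeta')$, where

$$G(y)=\sin(\gamma\,\xi_K^\top y_K)\,e^{-\gamma^2|y_{K^c}|^2/2}.$$

The function $G$ is odd, so $\mathbb E_{\zeta'}G(\zeta')=0$. Its exponential factor is $\gamma$-Lipschitz, so

$$|G(\bar\zeta+\zeta')-G(\zeta')|\le\gamma|\xi_K^\top\bar\zeta_K|+\gamma^2|\xi_K^\top\zeta_K'|\,|\bar\zeta|.$$

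Taking $L^4$ norms gives

$$\|f_J\|_{L^4}\le C\big(\gamma m/q+\gamma^2m/\sqrt q\big)\le Cm\epsilon.\tag{14}$$

The likelihood ratio of $(X_J,Y)$ with respect to the null is $\mathcal L_J=R_J(1+Yf_J)$, where $R_J$ is the Gaussian density ratio. Let $1+\tau_i$ be the eigenvalues of $\Sigma_{JJ}$. Then $|\tau_i|\le1/4$ and $\sum_i\tau_i^2\le m^2\epsilon^2\le Cm\sqrt\delta$. Moreover,

$$\mathbb E_{\rm null}R_J^2=\prod_i(1-\tau_i^2)^{-1/2},\qquad\mathbb E_{\rm null}R_J^3=\prod_i(1+\tau_i)^{-1}(1-2\tau_i)^{-1/2}.$$

Both products are at most $\exp(C\sum_i\tau_i^2)$. By the Cauchy–Schwarz inequality and (14),

$$\mathbb E_{\rm null}(\mathcal L_J-1)^2\le\mathbb E_{\rm null}R_J^2-1+(\mathbb E_{\rm null}R_J^3)^{1/2}\|f_J\|_{L^4}^2\le Cm^2\epsilon^2e^{Cm\sqrt\delta}.\tag{15}$$

*Step 4: the low-degree bound.* Let $\mathcal L,\mathcal L'$ be the one-sample likelihood ratios of two independent placements, and suppose that the blocks share $m$ positions. The null law is a product measure, so the unshared positions integrate out. By the Cauchy–Schwarz inequality, $|\langle\mathcal L,\mathcal L'\rangle-1|$ is at most the right side of (15). In particular, it vanishes for $m=0$. The probability of sharing $m$ positions is at most $(k^2/d)^m\le d^{-m/2}$.

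The Hoeffding decomposition over observations gives (see also Brennan *et al.*, 2021)

$$|\mathbb E_{\rm prior}F-\mathbb E_{\rm null}F|^2\le\mathrm{Var}_{\rm null}(F)\sum_{i=1}^D\binom ni\,\mathbb E(\langle\mathcal L,\mathcal L'\rangle-1)^i.$$

For $x\ge0$, we have $\sum_{i\le D}x^i/i!\le\sum_i(Dx)^i/(i!)^2\le e^{2\sqrt{Dx}}$. The sum above is therefore at most

$$\sum_{m\ge1}d^{-m/2}\exp\Big\{Cm\big(D\sqrt\delta+\sqrt{Dn\epsilon^2}\big)\Big\}.$$

Since $\epsilon^2\le C\sqrt\delta/k$, the conditions on $D$ and $n$ make the exponent at most $(m/4)\log d$. The sum is thus at most $\sum_{m\ge1}d^{-m/4}\le2d^{-1/4}$. ∎
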